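\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,array,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vp}{\mathcal{V}_{\perp}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Filter}{\mathsf{Filter}}
\newcommand{\Vote}{\mathsf{Vote}}

\title{Streaming PCA Beyond Matrix Bernstein:\\ Optimal Statistical Rates with Acceleration in Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_1,A_2,\ldots\in\R^{d\times d}$ be independent, with common mean $0\preceq\Sigma\preceq\Lambda I$ and matrix variance at most $\V$, and let the top two eigenvalues of $\Sigma$ differ by at least $\Delta$. We give a one-pass algorithm that stores $O(d)$ numbers and finds the top eigenvector of $\Sigma$ to squared sine error $\eps$, with probability $1-\delta$, from
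\[
O\left(\frac{\V}{\Delta^2}\left(\log d+\frac{\log(1/\delta)}{\eps}\right)+\sqrt{\frac{\Lambda}{\Delta}}\,\log\frac{d}{\eps\delta}\right)
\]
samples. The samples need not be bounded. The first term is optimal up to an absolute constant, even among estimators with unlimited memory. The second has the square-root dependence on the relative gap familiar from the Lanczos method. In contrast, we show that Oja's algorithm can require $\Omega(\V\log^2 d/\Delta^2)$ samples under any deterministic step size schedule.

The algorithm adds a random multiple of the identity to a stochastic Chebyshev filter. This limits the damage done by a bad batch of samples to a constant factor in a suitable negative moment, so that the costs of dimension and of confidence add instead of multiplying.
\end{abstract}

\section{Introduction}

The leading eigenvector of a covariance matrix is a basic summary of a data set, and computing it is the simplest task in principal component analysis (PCA). In high dimensions the matrix may be too large to store, and each observation may be available only once. Streaming PCA asks how many observations are needed under these restrictions.

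We use the model of Jain, Jin, Kakade, Netrapalli and Sidford~\cite{JJKNS}, without their boundedness assumption. For a mean-zero random matrix $Z$, write $\var(Z)=\max\{\norm{\E ZZ^\top},\norm{\E Z^\top Z}\}$.

\begin{definition}[Streaming PCA]\label{def:model}
Let $d\ge2$. The samples $A_1,A_2,\ldots\in\R^{d\times d}$ are independent, and need not be symmetric or identically distributed. They have a common symmetric mean $\Sigma$ with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ and top unit eigenvector $v$. Put $P=I-vv^\top$. The algorithm is given numbers $\Lambda$, $\Delta>0$ and $\Vp\le\V$ such that
\begin{enumerate}
\item $\lambda_1\le\Lambda$ and $\lambda_1-\lambda_2\ge\Delta$;
\item $\var(A_i-\Sigma)\le\V$ and $\E\norm{PA_iv}^2\le\Vp$ for every $i$.
\end{enumerate}
An \emph{$\eps$-approximation} to $v$ is a unit vector $w$ with $\sin^2(w,v)=\norm{Pw}^2\le\eps$.
\end{definition}

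The choice $\Vp=\V$ is always valid, so the parameter $\Vp$ adds no assumption.

The usual benchmark assumes also that $\norm{A_i-\Sigma}\le\mathcal M$ almost surely. Matrix Bernstein~\cite{Tropp} and Wedin's theorem then show that the top singular vector of the sample mean is an $\eps$-approximation with probability $1-\delta$ after
\begin{equation}\label{eq:bernstein}
O\left(\left(\frac{\V}{\Delta^2\eps}+\frac{\mathcal M}{\Delta\sqrt\eps}\right)\log\frac d\delta\right)
\end{equation}
samples~\cite[Theorem 1.1]{JJKNS}. Jain et al.\ proved that Oja's algorithm~\cite{Oja}, which iterates $w\leftarrow(I+\eta_iA_i)w$ from a random start, comes close to this in $O(d)$ space.

Their guarantee has three weaknesses. It needs a burn-in of order $\V\log^2 d/\Delta^2$, where \eqref{eq:bernstein} has one logarithm. It is polynomial in $1/\delta$, and repairing this with independent runs multiplies the burn-in by $\log(1/\delta)$. Finally, it needs more than $(\lambda_1/\Delta)^2$ samples even when there is no noise. Gu, Kumar, Tian and Yang~\cite{GKTY} recently removed $\mathcal M$ and obtained $\widetilde O(\V/(\Delta^2\eps)+\lambda_1/\Delta)$ samples. Their high-probability algorithm uses $d\cdot\mathrm{polylog}(1/\delta)$ space. This leaves the following question.

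\begin{quote}
\emph{Can one pass and $O(d)$ space attain the minimax sample complexity in dimension, accuracy and confidence at once, while converging at the Lanczos rate when the noise is small?}
\end{quote}

We show that they can.

\begin{theorem}\label{thm:main}
Under Definition~\ref{def:model}, let $\eps\in(0,1)$ and $\delta\in(0,1/2]$. Algorithm~\ref{alg:shift} followed by Algorithm~\ref{alg:iterate} returns an $\eps$-approximation to $v$ with probability at least $1-\delta$, using
\begin{equation}\label{eq:main}
n\le C\left[\left(\frac{\V}{\Delta^2}+\sqrt{\frac\Lambda\Delta}\right)\log\frac{d}{\eps\delta}+\frac{\Vp\log(1/\delta)}{\Delta^2\eps}\right]
\end{equation}
samples, where $C$ is an absolute constant. It stores $O(d)$ real numbers. Each sample costs one matrix--vector product and $O(d)$ further operations.
\end{theorem}

Taking $\Vp=\V$ and using $\log(1/\eps)\le1/\eps$ gives the bound in the abstract. Equivalently, for absolute constants $c,C'>0$, a budget of $n\ge C'\V\log d/\Delta^2$ samples yields
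\[
\sin^2(w,v)\le C'\,\frac{\V\log(1/\delta)}{\Delta^2 n}+\frac d\delta\exp\left(-cn\sqrt{\Delta/\Lambda}\right)
\]
with probability $1-\delta$. The statistical part of the theorem is tight.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $0<\Delta\le\Lambda$, $0<\Vp\le\V$ and $\eps,\delta\in(0,1/8]$. Suppose an estimator uses $n$ samples and returns an $\eps$-approximation with probability at least $1-\delta$ on every i.i.d.\ stream satisfying Definition~\ref{def:model}. Then, for an absolute constant $c>0$,
\[
n\ge c\left[\frac{\V}{\Delta^2}\log\frac d\delta+\frac{\Vp\log(1/\delta)}{\Delta^2\eps}\right].
\]
\end{theorem}

The variance terms of \eqref{eq:main} therefore cannot be improved when $\Vp=\V$, which is the setting of~\cite{JJKNS}. The same holds for any $\Vp$ when $\eps\ge(\delta/d)^{O(1)}$. Moreover, no sharper analysis of Oja's algorithm could give Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:oja}
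Let $d\ge16$ and $\V\ge4\Delta^2$. For any deterministic step sizes $\eta_1,\ldots,\eta_n>0$ there is a stream satisfying Definition~\ref{def:model}, with $\Lambda=\Delta$, for which the following holds. If Oja's algorithm from a uniformly random start returns a $\frac12$-approximation with probability at least $3/4$, then $n\ge\V\log^2d/(64\Delta^2)$.
\end{theorem}

The samples in Theorem~\ref{thm:oja} are identically distributed only when the step sizes are constant. We also caution that the constants in our algorithm are chosen to keep the proofs short, and are far too large for practical use.

\subsection{Comparison with Existing Results}

Table~\ref{tab:comp} lists the guarantees that apply to general matrix samples and are stated in terms of the matrix variance.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|m{3.5cm}|c|c|c|}
\hline
Method & Samples & Success & Space\\
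\hline
Bernstein and Wedin & $\big(\frac{\V}{\Delta^2\eps}+\frac{\mathcal M}{\Delta\sqrt\eps}\big)\log\frac d\delta$ & $1-\delta$ & $d^2$\\
\hline
Oja \cite{JJKNS}, for $\eps\ge d^{-O(1)}$ & $\frac{\V\log d}{\Delta^2\eps}+\frac{(\V+\lambda_1^2)\log^2d}{\Delta^2}+\frac{\mathcal M\log d}{\Delta}$ & $3/4$ & $d$\\
\hline
Oja \cite{GKTY} & $\big(\frac{\V}{\Delta^2\eps}+\frac{\lambda_1}{\Delta}\big)\cdot\mathrm{polylog}$ & constant & $d$\\
\hline
Boosted block Oja \cite{GKTY} & $\big(\frac{\V}{\Delta^2\eps}+\frac{\lambda_1}{\Delta}\big)\cdot\mathrm{polylog}$ & $1-\delta$ & $d\,\mathrm{polylog}\frac1\delta$\\
\hline
\textbf{Theorem~\ref{thm:main}} & $\frac{\V}{\Delta^2}\big(\log d+\frac{\log(1/\delta)}{\eps}\big)+\sqrt{\frac{\lambda_1}{\Delta}}\log\frac d{\eps\delta}$ & $1-\delta$ & $d$\\
\hline
\textbf{Lower bound} & $\frac{\V}{\Delta^2}\big(\log d+\frac{\log(1/\delta)}{\eps}\big)$ & $1-\delta$ & any\\
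\hline
\end{tabular}
\caption{Bounds up to constant factors, with $\Vp=\V$ and $\Lambda=\Theta(\lambda_1)$.}\label{tab:comp}
\end{table}

Two examples, both with constant $\eps$, show the size of the gain. First take the coordinate-sampling example of~\cite[Section 1.1]{JJKNS}, where $\V\le\lambda_1=1/d$ and $\Delta=\gamma/d$. To reach $\delta=1/d$, their theorem with a geometric median uses $O(d\log^3d/\gamma^2)$ samples and stores $O(\log d)$ vectors. Theorem~\ref{thm:main} uses $O(d\log d/\gamma^2)$ samples and stores $O(1)$ vectors. Next take low-noise samples, with $\V=O(\Delta^2)$. Ignoring logarithms, the bounds of~\cite{JJKNS}, of~\cite{GKTY} and of this paper are then $(\lambda_1/\Delta)^2$, $\lambda_1/\Delta$ and $\sqrt{\lambda_1/\Delta}$.

Some recent results cover ground that ours does not. The theorems of~\cite{GKTY} also hold without an eigengap. For bounded rank-one samples, Pham, Rinaldo and Sarkar~\cite{PRS} give bounds in terms of $\Vp$, and an averaged estimator that does not need to know $\Delta$. Its leading term depends on the whole spectrum and can be smaller than ours on particular instances, after a longer burn-in.

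\subsection{Additional Related Work}

\textbf{Stochastic streams.} Allen-Zhu and Li~\cite{AL} and Liang~\cite{Liang} analyze Oja's algorithm for several components with rank-one samples. Huang, Niles-Weed and Ward~\cite{HNW} allow bounded samples of any rank. Lower bounds of order $\V/(\Delta^2\eps)$ appear in~\cite{GHJ,AL,GKTY}. Theorem~\ref{thm:lower} uses standard testing arguments and is included to settle the logarithms.

\textbf{Acceleration.} Running a Chebyshev recurrence on minibatches is due to De Sa, He, Mitliagkas, R\'e and Xu~\cite{DHMRX}. Agui\'e, Even and Massouli\'e~\cite{AEM} give a recent analysis under general perturbations. These guarantees assume a momentum parameter tuned to the spectrum. Our filter is of the same kind, but we find its parameter from the stream, much as shift-and-invert methods first locate $\lambda_1$~\cite{GHJ}.

The square root cannot be avoided with matrix--vector products. Simchowitz, El Alaoui and Recht~\cite{SER} show that for $\gamma\le1/2$ and $d\ge\mathrm{poly}(1/\gamma)$, it takes $\Omega(\log d/\sqrt\gamma)$ exact products to find a unit $w$ with $w^\top(M^2)^{1/2}w\ge(1-\gamma/12)\norm M$, over symmetric $M$ whose top two singular values have relative gap at least $\gamma/3$. We do not claim that the factor $\log(1/(\eps\delta))$ in our square-root term is optimal.

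\textbf{Randomization and boosting.} Buzaglo, Garber, Hazan and Shamir~\cite{BGHS} show that one random step size protects Oja's algorithm against an oblivious adversary. We too use randomness to prevent cancellation, though we draw it afresh at each step. Taming a small denominator by a fractional moment goes back at least to Aizenman and Molchanov~\cite{AM}. Our last step is a geometric form of the Boyer--Moore vote~\cite{BM}; Narayanan~\cite{Nar} studies the underlying clustering problem. Our search backtracks in the manner of noisy binary search~\cite{FRPU}.

\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms and $\log$ for the natural logarithm, and we set $1/0=\infty$. To normalize a vector is to divide it by its norm. Note that $\Delta\le\Lambda$. Our test vectors come from the set
\[
\K=\{u\in\R^d:\ v^\top u=1,\ \norm{Pu}\le1\}.
\]
Thus $v\in\K$, and $1\le\norm u^2\le2$ for all $u\in\K$.

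\subsection{Paper Organization}
Section~\ref{sec:prelim} collects elementary tools. Section~\ref{sec:approach} describes the algorithm and states a theorem for each of its two stages. Section~\ref{sec:results} deduces Theorem~\ref{thm:main} from them and proves the lower bounds. Section~\ref{sec:proofs} analyzes the two stages, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}[Basic Inequalities]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $z$ is uniform on $[-1,1]$ and $x,y\in\R$, then $\E|x+zy|^{-1/2}\le3\min\{|x|^{-1/2},|y|^{-1/2}\}$.
\item[(b)] If $w$ is uniform on the unit sphere and $\norm u\ge1$, then $\E|u^\top w|^{-1/2}\le3d^{1/4}$.
\item[(c)] Let $D$ be symmetric with $Dv=v$ and $\norm{PD}\le1-\nu$, where $0<\nu\le1$. If $u\in\K$ and $\norm{Z^\top u}\le\nu/2$, then $(D+Z)^\top u=c\tilde u$ for some $c\ge1/2$ and $\tilde u\in\K$.
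\end{enumerate}
\end{lemma}

\begin{proof}
(a) The integral of $|t|^{-1/2}$ over an interval of length $2$ is at most $4$, so the expectation is at most $2|y|^{-1/2}$. If $|x|<2|y|$, this is at most $3|x|^{-1/2}$. Otherwise $|x+zy|\ge|x|/2$, which gives the same bound.

(b) Write $w=g/\norm g$ with $g$ standard Gaussian, so that $w$ and $\norm g$ are independent. Then
\[
\E\norm g^{-1/2}\cdot\E|w_1|^{-1/2}=\E|g_1|^{-1/2}\le4/\sqrt{2\pi}+1\le3.
\]
Jensen's inequality gives $\E\norm g^{-1/2}\ge d^{-1/4}$. Conclude by rotation invariance.

(c) The vector $u'=(D+Z)^\top u$ has $v^\top u'\ge1-\nu/2$ and $\norm{Pu'}\le(1-\nu)+\nu/2$. Take $c=v^\top u'$.
\end{proof}

The next tool replaces the geometric median and stores only one point. Let $\mathcal S$ be $\{1\}$ (the \emph{unsigned} case) or $\{\pm1\}$ (the \emph{signed} case), and put $\dist(x,y)=\min_{\sigma\in\mathcal S}\norm{\sigma x-y}$. The procedure $\Vote(r)$ keeps a center $c$ and a counter $k$, initially $0$. It handles a new point $x$ as follows.
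\begin{itemize}
\item \emph{Restart.} If $k=0$, set $(c,k)\leftarrow(x,1)$.
\item \emph{Merge.} Otherwise, if $\norm{\sigma x-c}\le4r$ for some $\sigma\in\mathcal S$, set $(c,k)\leftarrow\big(\frac{kc+\sigma x}{k+1},k+1\big)$.
\item \emph{Reject.} Otherwise, set $k\leftarrow k-1$.
\end{itemize}
Its output is the final center.

\begin{lemma}[Streaming Vote]\label{lem:vote}
Fix $r>0$ and a target $y$, with $\norm y\ge5r$ in the signed case. If more than $7/8$ of the input points satisfy $\dist(x,y)\le r$, then the output satisfies $\dist(c,y)<2r$.
\end{lemma}

\begin{proof}
The function $\psi(c)=\max\{2r-\dist(c,y),-3r\}$ is $1$-Lipschitz with values in $[-3r,2r]$. Consider $\Psi=k\psi(c)$, which starts at $0$. A restart lowers $\Psi$ by at most $3r$, and a rejection by at most $2r$. A merge moves the center by at most $4r/(k+1)$, so it lowers $\Psi$ by at most $4r+3r=7r$.

We claim that a point with $\dist(x,y)\le r$ raises $\Psi$ by at least $r$. In a restart, $\psi(x)\ge r$. In a rejection, $\dist(c,y)>3r$, so $-\psi(c)\ge r$. In a merge, replace $y$ by $-y$ if necessary so that $\norm{\sigma x-y}\le r$. Then $\norm{c-y}\le5r$, and hence $\psi(c)=2r-\norm{c-y}$. The new center $c'$ satisfies
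\[
(k+1)\psi(c')\ge2r(k+1)-k\norm{c-y}-\norm{\sigma x-y}\ge k\psi(c)+r.
\]
This proves the claim. So $\Psi>0$ at the end, which means $\dist(c,y)<2r$.
\end{proof}

\section{Approach}\label{sec:approach}

The analyses in~\cite{JJKNS,GKTY} treat a whole run of Oja's algorithm as one random matrix, and keep its relative variance below a constant. Escaping from a random start takes about $\log d$ phases, each of which amplifies $v$ by a constant factor. Each phase is then allowed relative variance only $1/\log d$, and this produces the factor $\log^2 d$.

We allow every phase a small \emph{constant} variance. A constant fraction of the phases may then go wrong, so the algorithm must survive a phase that erases the component along $v$.

A phase applies the random matrix $B=\Filter(\mu,h,K,s,r)$ of Algorithm~\ref{alg:filter}. Its mean is a Chebyshev polynomial in $\Sigma$ that is bounded by $1$ below the \emph{shift} $\mu$ and is large above $\mu+h$. The parameter $K$ sets the amplification, while $s$ and $r$ set the noise level. The matrix is never formed: to compute $Bw$, run the recurrence on the vectors $Y_tw$.

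\begin{algorithm}[H]
\caption{$\Filter(\mu,h,K,s,r)$}\label{alg:filter}
\begin{enumerate}
\item Put $g=h/(2\Lambda)$, $N=\lceil K/\sqrt g\rceil$ and $b=1+\big\lfloor 8N^3\max\{\V,\Vp/r^2\}/(\Lambda^2s^2)\big\rfloor$.
\item Put $Y_0=0$ and $Y_1=I$. For $t=1,\ldots,N-1$, let $\widehat A_t$ be the mean of $b$ fresh samples and put
\[
Y_{t+1}=\big(2I+(\widehat A_t-\mu I)/\Lambda\big)Y_t-Y_{t-1}.
\]
\item The filter is $B=Y_N/N$.
\end{enumerate}
\end{algorithm}

We always have $0<h\le\Lambda$, $K\ge4$ and $s,r\in(0,1]$. Then $N\le2K/\sqrt g$, so one call uses
\begin{equation}\label{eq:cost}
O\left(K\sqrt{\frac\Lambda h}+\frac{K^4}{s^2h^2}\left(\V+\frac{\Vp}{r^2}\right)\right)
\end{equation}
samples. The number of samples does not depend on $\mu$. We write $n_0=\V/\Delta^2+\sqrt{\Lambda/\Delta}$ for the order of this cost when $h=\Delta$ and $K,s,r$ are constants.

\paragraph{Iterating with a good shift.}
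Our update is $w\leftarrow(B+zI)w$, with $z$ uniform on $[-1,1]$. By Lemma~\ref{lem:basic}(a), for \emph{every} realization of $B$,
\[
\E_z|u^\top(B+zI)w|^{-1/2}\le3\min\big\{|(B^\top u)^\top w|^{-1/2},\ |u^\top w|^{-1/2}\big\}.
\]
Usually $B^\top u$ is a large multiple of another vector in $\K$, and the first bound gives progress. When this fails, the second bound lets the analysis skip the phase at a constant cost. The algorithm does not need to know which case occurred.

Algorithm~\ref{alg:iterate} uses the constants $\alpha=10^{-7}$, $K_2=170$ and $s_2=\alpha e^{-5K_2}$. Here and below, the vectors being normalized within an iteration are almost surely nonzero, because $z$ has a density.

\begin{algorithm}[H]
\caption{Randomized filter iteration with shift $\mu$}\label{alg:iterate}
\begin{enumerate}
\item Let $r_*$ be the largest power of $2$ not exceeding $\sqrt\eps/8$, and let $m=\lceil\log_2(2/\delta)\rceil$. Draw $w$ uniformly from the unit sphere.
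\item For each $r$ in the list
\[
\underbrace{1,\ldots,1}_{\lceil\log_2d\rceil},\quad \tfrac12,\tfrac14,\ldots,r_*,\quad\underbrace{r_*,\ldots,r_*}_{8m},
\]
take $B=\Filter(\mu,\Delta,K_2,s_2,r)$ and a fresh uniform $z\in[-1,1]$, and replace $w$ by the normalization of $Bw+zw$.
\item Feed the last $8m$ iterates, as they are produced, to the signed $\Vote(r_*)$. Return its normalized output, or any unit vector if that output is zero.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Convergence with a Good Shift]\label{thm:iterate}
Algorithm~\ref{alg:iterate} uses $O\big(n_0\log\frac d{\eps\delta}+\frac{\Vp\log(1/\delta)}{\Delta^2\eps}\big)$ samples. If $\Delta\le\lambda_1-\mu\le5\Delta$, it returns an $\eps$-approximation with probability at least $1-\delta/2$.
\end{theorem}

\paragraph{Finding the shift.}
A filter can also test whether $\lambda_1>\mu$. Apply it to a unit vector $w$, and answer \emph{yes} if $\norm{Bw}>2$ and \emph{no} otherwise. We call the answer \emph{false} if it is yes while $\lambda_1\le\mu$, or no while $\lambda_1\ge\mu+h$.

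Making each test reliable is affordable only when $h$ is much larger than $\Delta$. At finer scales we pass one vector through all the tests, so that the cost of the random start is paid once. A \emph{probe at $\mu$} takes $B=\Filter(\mu,\Delta,K_1,s_1,1)$, answers as above, and replaces $w$ by the normalization of
\[
\frac{Bw}{\max\{1,\norm{Bw}\}}+zw,\qquad z\text{ fresh and uniform on }[-1,1].
\]
Here $K_1\ge4$ and $s_1\in(0,1]$ are any absolute constants for which
\begin{equation}\label{eq:theta}
\theta:=40s_1^2+20e^{-K_1/8}\le20^{-11\cdot112}.
\end{equation}
We will show that only a small fraction of the probes are false. A search that can backtrack tolerates this.

\begin{algorithm}[H]
\caption{Finding the shift}\label{alg:shift}
\begin{enumerate}
\item Put $\rho_0=d^2(600/\delta)^8$, $\ell=\lceil\log_2\rho_0\rceil$, $T=16\ell$, $L=0$ and $h=\Lambda/3$.
\item \emph{Coarse search.} While $\rho:=h/\Delta\ge\rho_0$, apply $\Filter(L+h,h,4\log(4\rho),\rho^{-1/2},1)$ to a fresh uniform unit vector. If the answer is yes, set $L\leftarrow L+h$. In either case set $h\leftarrow2h/3$.
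\item \emph{Fine search.} Put $\mu=L$ and $H=2^\ell\Delta$, and draw a uniform unit vector $w$. Perform $T$ rounds:
\begin{enumerate}
\item For $i=-5,\ldots,5$ in turn, probe at $\min\{\mu+iH,\Lambda\}$.
\item If answer $5$ is yes or answer $-5$ is no, \emph{expand}: set $H\leftarrow2H$.
\item Otherwise \emph{move}: take the least $i$ with answer $i$ yes and answer $i+1$ no, set $\mu\leftarrow\mu+iH$, and then set $H\leftarrow\max\{H/2,\Delta\}$.
\item Feed $\mu$ to the unsigned $\Vote(\Delta)$ on $\R$.
\end{enumerate}
\item Return $c-2\Delta$, where $c$ is the output of the vote.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Finding a Good Shift]\label{thm:shift}
Algorithm~\ref{alg:shift} uses $O(n_0\log(d/\delta))$ samples. With probability at least $1-\delta/2$, its output $\mu$ satisfies $\Delta\le\lambda_1-\mu\le5\Delta$.
\end{theorem}

Theorems~\ref{thm:iterate} and~\ref{thm:shift} are proved in Section~\ref{sec:proofs}.

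\section{Main Results}\label{sec:results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:shift} reads a deterministic number of samples, so its output is independent of the rest of the stream. Condition on this output and apply Theorem~\ref{thm:iterate}. Together with Theorem~\ref{thm:shift}, this bounds the failure probability by $\delta$, and the two sample counts add up to \eqref{eq:main}.

Computing $Bw$ requires $w$, two consecutive vectors of the recurrence, and a running minibatch sum. The vote stores one more vector, and everything else is a constant number of scalars. Each sample is multiplied by one vector and then discarded.
\end{proof}

For the first lower bound we use two standard inequalities~\cite[Chapter 2]{Tsy}. For probability measures $Q,Q'$ and an event $F$,
\begin{equation}\label{eq:kl}
Q(F^c)+Q'(F)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')},\qquad
\mathrm{KL}(Q\|Q')\ge Q(F)\log\frac1{Q'(F)}-\log2 .
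\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose no vector is an $\eps$-approximation for both of two instances. By the first inequality in \eqref{eq:kl}, the divergence between their $n$-sample laws is at least $\log\frac1{4\delta}\ge\frac13\log\frac1\delta\ge\log2$.

For $j\in\{1,\ldots,d\}$, let $Q_j$ be the law of $n$ samples $\Delta e_je_j^\top+\sqrt\V\,\mathrm{diag}(g)$, with $g$ standard Gaussian in $\R^d$. This stream satisfies Definition~\ref{def:model}, with $v=e_j$ and $PA_iv=0$. Comparing $Q_1$ with $Q_2$ gives $n\Delta^2/\V\ge\frac13\log\frac1\delta\ge\log 2$.

Let $Q_0$ be the law of the noise alone. The events $\{(w^\top e_j)^2>1/2\}$ are disjoint, so one of them has probability at most $1/d$ under $Q_0$. For that $j$, the second inequality in \eqref{eq:kl} gives
\[
\frac{n\Delta^2}{2\V}=\mathrm{KL}(Q_j\|Q_0)\ge\tfrac78\log d-\log2 .
\]
The two bounds together yield $n=\Omega(\V\log(d/\delta)/\Delta^2)$.

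Finally, let $v_\pm=e_1\cos\tau\pm e_2\sin\tau$, where $\sin^2\tau=2\eps$ and $0<\tau\le\pi/6$. Consider samples
\[
\Delta v_\pm v_\pm^\top+\sqrt{\Vp}\,g\,(e_1e_2^\top+e_2e_1^\top),\qquad g\sim N(0,1).
\]
Both streams satisfy Definition~\ref{def:model}. The two eigendirections make angle $2\tau$, so no vector approximates both. The divergence is $n(2\Delta\sin\tau\cos\tau)^2/(2\Vp)\le4n\Delta^2\eps/\Vp$. Hence $n\ge\Vp\log(1/\delta)/(12\Delta^2\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oja}]
Put $\xi_t=\eta_t/(1+\eta_t\Delta)$. Let $A_t=X_te_1e_1^\top$, where the $X_t$ are independent and
\[
1+\eta_tX_t=\begin{cases}(1+\eta_t\Delta)(1+\V\xi_t^2)&\text{with probability }(1+\V\xi_t^2)^{-1},\\0&\text{otherwise.}\end{cases}
\]
Then $X_t$ has mean $\Delta$ and variance $\V$. Before normalization, the algorithm multiplies the first coordinate by these factors and leaves the other coordinates unchanged.

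One zero factor causes failure. So $\prod_t(1+\V\xi_t^2)\le4/3$, and in particular $\V\sum_t\xi_t^2\le1$. Thus $\xi_t\Delta\le1/2$ and $1+\eta_t\Delta=(1-\xi_t\Delta)^{-1}\le e^{2\xi_t\Delta}$. By Cauchy--Schwarz, the product of the factors is at most $F=\frac43\exp(2\Delta\sqrt{n/\V})$.

Success requires the starting vector to have $w_1^2\ge1/(1+F^2)$. By Markov's inequality this has probability at most $(1+F^2)/d$. Therefore $1+F^2\ge3d/4$. For $d\ge16$ this gives $\exp(4\Delta\sqrt{n/\V})\ge d/4\ge\sqrt d$, which is the claim.
\end{proof}

\section{Bounding the Convergence of the Algorithm}\label{sec:proofs}

We first describe one filter. We then bound the effect of one step of each stage, and combine the steps.

\subsection{One Filter}

\begin{lemma}\label{lem:filter}
Let $B=\Filter(\mu,h,K,s,r)$ with $\mu\le\Lambda$. There are deterministic numbers $\Gamma\ge1$ and $\nu\in(0,1]$, and a deterministic symmetric matrix $D$ with $\norm D\le1$, such that
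\[
B=\Gamma(D+Z),\qquad \E Z=0,\qquad\var(Z)\le s^2\nu^2,\qquad\E\norm{PZv}^2\le s^2r^2 .
\]
They have the following properties.
\begin{enumerate}
\item[(a)] If $\lambda_1\le\mu$, then $\Gamma=1$.
\item[(b)] If $\lambda_1-\mu\ge h$, then $Dv=v$ and $\Gamma\ge e^{K/4}/4$.
\item[(c)] If $h=\Delta$ and $\lambda_1-\mu\ge\Delta$, then $\norm{PD}\le1-\nu$.
\item[(d)] If $h=\Delta$ and $\Delta\le\lambda_1-\mu\le5\Delta$, then $\norm{PD}\le e^{-K/10}$ and $\Gamma\le e^{10K}$.
\end{enumerate}
\end{lemma}

When $\mu$ lies far below $\lambda_1$, the filter separates $\lambda_1$ from $\lambda_2$ only weakly. The point of (c) is that its noise shrinks in the same proportion $\nu$.

\begin{proof}
Put $S=I+(\Sigma-\mu I)/(2\Lambda)\succeq0$ and $E_t=(\widehat A_t-\Sigma)/\Lambda$. Define the polynomials $q_0=0$, $q_1=1$ and $q_{t+1}(x)=2xq_t(x)-q_{t-1}(x)$. Thus $q_t$ is the Chebyshev polynomial of the second kind of degree $t-1$. Its roots all lie in $(-1,1)$, it satisfies $|q_t|\le t=q_t(1)$ on $[-1,1]$, and
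\begin{equation}\label{eq:cheb}
q_t(\cosh\varphi)=\frac{\sinh t\varphi}{\sinh\varphi}=\sum_{i=0}^{t-1}e^{(t-1-2i)\varphi}.
\end{equation}
Choose $\varphi\ge0$ with $\cosh\varphi=\max\{1,\norm S\}$, and let $a_t=q_t(\cosh\varphi)\ge\norm{q_t(S)}$. We take
\[
\Gamma=a_N/N,\qquad D=q_N(S)/a_N,\qquad\nu=\min\{1,1/(N\sinh\varphi)\}.
\]

\emph{The noise.} By \eqref{eq:cheb}, $a_i\le\min\{i,1/\sinh\varphi\}\cosh i\varphi$. Also $\cosh i\varphi\,\sinh j\varphi\le\sinh(i+j)\varphi$. Hence, by continuity also when $\varphi=0$,
\begin{equation}\label{eq:submult}
a_ia_j\le N\nu\,a_{i+j}\qquad(i,j\ge1,\ i+j\le N).
\end{equation}
Since $Y_{t+1}=(2S+E_t)Y_t-Y_{t-1}$, induction gives
\begin{equation}\label{eq:duhamel}
Y_t-q_t(S)=\sum_{j=1}^{t-1}q_{t-j}(S)E_jY_j .
\end{equation}
The matrix $E_j$ has mean zero and is independent of $E_1,\ldots,E_{j-1}$, which determine $Y_j$. So the summands have mean zero, and cross terms vanish in all second moments.

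Put $\sigma^2=\V/(b\Lambda^2)$ and $\sigma_\perp^2=\Vp/(b\Lambda^2)$. Then $\var(E_j)\le\sigma^2$ and $\E\norm{PE_jv}^2\le\sigma_\perp^2$. The choice of $b$ gives $N^3\sigma^2\le s^2/8$ and $N^3\sigma_\perp^2\le s^2r^2/8$.

Let $\kappa_t=\var(Y_t-q_t(S))/a_t^2$. Both $\E Y_jY_j^\top$ and $\E Y_j^\top Y_j$ have norm at most $a_j^2(1+\kappa_j)$. By independence, the $j$th summand of \eqref{eq:duhamel} has $\var$ at most $a_{t-j}^2\sigma^2a_j^2(1+\kappa_j)$. Now \eqref{eq:submult} gives
\[
\kappa_t\le N^2\nu^2\sigma^2\sum_{j=1}^{t-1}(1+\kappa_j).
\]
By induction, $\kappa_t\le s^2\nu^2/4\le1/4$ for all $t\le N$.

Next let $f_t=\E\norm{PY_tv}^2/a_t^2$. For a fixed vector $y$ we have $\E\norm{PE_jy}^2\le2\sigma_\perp^2\norm y^2+2\sigma^2\norm{Py}^2$. Since $P$ commutes with $S$ and $Pq_t(S)v=0$, the same argument gives
\[
f_t\le N^2\sum_{j=1}^{t-1}\big(\tfrac52\sigma_\perp^2+2\sigma^2f_j\big).
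\]
If $f_j\le s^2r^2$ for all $j<t$, the right side is at most $(\frac5{16}+\frac14)s^2r^2$. Hence $f_N\le s^2r^2$. This proves the claims about $Z=(Y_N-q_N(S))/a_N$.

\emph{The mean.} In case (a), $\varphi=0$ and $a_N=N$.

In case (b), put $x=\norm S=1+(\lambda_1-\mu)/(2\Lambda)\ge1+g$. Then $Dv=v$. Since $g\le1/2$, we have $\cosh\sqrt g\le1+g$, so $\varphi\ge\sqrt g$ and $N\varphi\ge K$. At least $N/4$ indices in \eqref{eq:cheb} with $t=N$ satisfy $i\le(N-1)/4$. Each contributes at least $e^{N\varphi/4}$, which proves (b).

In case (c), all other eigenvalues of $S$ lie in $[0,x-g]$, and $x-g\ge1$. Hence $\norm{PD}\le q_N(x-g)/q_N(x)$. The function $\log q_N$ is concave on $[1,\infty)$, because the roots of $q_N$ are real and below $1$. Using $N\ge4$ and $N\varphi\ge4$,
\[
(\log q_N)'(x)=\frac{N\coth N\varphi-\coth\varphi}{\sinh\varphi}\ge\frac{N-1-1/\varphi}{\sinh\varphi}\ge\frac N{2\sinh\varphi}.
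\]
Therefore
\begin{equation}\label{eq:PD}
\norm{PD}\le\exp\left(-\frac{gN}{2\sinh\varphi}\right).
\end{equation}
Here $\nu=1/(N\sinh\varphi)\le1/4$ and $gN^2\ge16$. So the right side is at most $e^{-8\nu}\le1-\nu$.

In case (d), $\sinh^2\varphi=x^2-1\le10g+25g^2\le25g$. Then \eqref{eq:PD} gives $\norm{PD}\le e^{-K/10}$. Also $\Gamma\le e^{N\varphi}\le e^{10K}$, since $N\le2K/\sqrt g$ and $\varphi\le5\sqrt g$.
\end{proof}

\subsection{Iterating with a Good Shift}

For a random unit vector $w$ and an event $G$, define
\[
\Phi(w;G)=\sup_{u\in\K}\E\left[\one_G\left(\frac{\norm{Pw}}{|u^\top w|}\right)^{1/2}\right].
\]
We omit $G$ when it is the whole probability space. For $u=v$ the ratio is the tangent of the angle between $w$ and the line through $v$. The event $G$ will let us turn a contraction in expectation into an exponential tail bound.

\begin{lemma}\label{lem:contract}
Suppose $\Delta\le\lambda_1-\mu\le5\Delta$. Let $w'$ result from $w$ by one step of Algorithm~\ref{alg:iterate} with parameter $r$, where $(B,z)$ is independent of $(w,G)$. Then
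\[
\Phi(w';G)\le\frac1{100}\big(\Phi(w;G)+\sqrt r\,\Prb(G)\big).
\]
\end{lemma}

\begin{proof}
Write $B=\Gamma(D+Z)$ as in Lemma~\ref{lem:filter}. The choice of $K_2$ gives $Dv=v$, $\norm{PD}\le\alpha$ and $1/\alpha\le\Gamma\le e^{10K_2}$. Put $p=\norm{Pw}$ and $\xi=\norm{PZw}$. Splitting $w$ into its components along and orthogonal to $v$ shows that
\begin{equation}\label{eq:xi}
\E[\xi^2\mid w,\one_G]\le s_2^2(p+r)^2 .
\end{equation}
The vector $w'$ is proportional to $y=(D+Z)w+zw/\Gamma$, and $\norm{Py}\le2\alpha p+\xi$. Fix $u\in\K$. Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:two}
\E_z\left(\frac{\norm{Pw'}}{|u^\top w'|}\right)^{1/2}\le3\sqrt{2\alpha p+\xi}\,\min\left\{|u^\top(D+Z)w|^{-1/2},\ \sqrt\Gamma\,|u^\top w|^{-1/2}\right\}.
\end{equation}
We bound the expectation of the right side over $G$ in terms of
\[
W=\sup_{u'\in\K}\E\left[\one_G\left(\frac{p+r}{|u'^\top w|}\right)^{1/2}\right].
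\]
Let $F$ be the event that $\norm{Z^\top u}\le1/4$ and $\xi\le\alpha(p+r)$.

On $F$, use the first term of the minimum and Lemma~\ref{lem:basic}(c) with $\nu=1/2$. The right side of \eqref{eq:two} is at most $3\sqrt{6\alpha}\,((p+r)/|\tilde u^\top w|)^{1/2}$. The vector $\tilde u\in\K$ is defined whenever $\norm{Z^\top u}\le1/4$, and depends only on $Z$ and $u$. Enlarge $F$ to that event and condition on $Z$. Since $(w,G)$ is independent of $Z$, the contribution of $F$ is at most $3\sqrt{6\alpha}\,W$.

Off $F$, use the second term. By Markov's inequality and \eqref{eq:xi},
\[
\Prb(F^c\mid w,\one_G)\le32s_2^2+s_2^2/\alpha^2\le2e^{-10K_2}\le2/\Gamma .
\]
Cauchy--Schwarz and $s_2\le\alpha$ then give
\[
\E\big[\one_{F^c}\sqrt{2\alpha p+\xi}\ \big|\ w,\one_G\big]\le\sqrt{2/\Gamma}\,\sqrt{3\alpha(p+r)} .
\]
So $F^c$ also contributes at most $3\sqrt{6\alpha}\,W$, and $\Phi(w';G)\le6\sqrt{6\alpha}\,W$.

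Finally, each $u'\in\K$ satisfies $1\le|v^\top w|+p\le|u'^\top w|+2p$. As $r\le1$, this gives $p+r\le3p+r|u'^\top w|$. Hence $W\le\sqrt3\,\Phi(w;G)+\sqrt r\,\Prb(G)$. The lemma follows because $6\sqrt{18\alpha}<1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iterate}]
By \eqref{eq:cost}, a step with parameter $r$ uses $O(n_0+\Vp/(\Delta^2r^2))$ samples. There are $O(\log\frac d{\eps\delta})$ steps, and the sum of $1/r^2$ over them is $O(\log d+m/\eps)$. Since $\Vp\le\V$, the sample bound follows.

Initially $\Phi\le3d^{1/4}$, by Lemma~\ref{lem:basic}(b). After the steps with $r=1$, Lemma~\ref{lem:contract} gives
\[
\Phi\le3d^{1/4}\,100^{-\lceil\log_2d\rceil}+\tfrac1{99}\le1 .
\]
A step with parameter $r$ turns the bound $\Phi\le\sqrt{2r}$ into $\Phi\le\sqrt r$. So the iterate $w_0$ that enters the last $8m$ steps has $\Phi(w_0)\le\sqrt{r_*}$.

Let $w_1,\ldots,w_{8m}$ be the remaining iterates. Call $t$ \emph{bad} if $\norm{Pw_t}>r_*|v^\top w_t|$. Fix a set $\mathcal I\subseteq\{1,\ldots,8m\}$, and let $G_t$ be the event that all elements of $\mathcal I$ up to $t$ are bad. Put
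\[
\Theta_t=\max\{\Prb(G_t),\ \Phi(w_t;G_t)/\sqrt{r_*}\},
\]
so that $\Theta_0\le1$. Since $G_t\subseteq G_{t-1}$, Lemma~\ref{lem:contract} gives $\Phi(w_t;G_t)/\sqrt{r_*}\le\Theta_{t-1}/50$. In particular $\Theta_t\le\Theta_{t-1}$. If $t\in\mathcal I$, taking $u=v$ shows that $\Prb(G_t)\le\Phi(w_t;G_t)/\sqrt{r_*}$, and so $\Theta_t\le\Theta_{t-1}/50$. Therefore $\Prb(G_{8m})\le50^{-|\mathcal I|}$. A union bound over sets of size $m$ gives
\[
\Prb(\text{at least $m$ indices are bad})\le\binom{8m}m50^{-m}\le\left(\frac{8e}{50}\right)^m\le\frac\delta2 .
\]

If $t$ is not bad, then $w_t$ is within distance $r_*$ of $v$ or $-v$, since a chord is no longer than the tangent of its angle. When fewer than $m$ indices are bad, Lemma~\ref{lem:vote} applies, as $5r_*\le1$. The output $c$ of the vote is then within $2r_*<1$ of $v$ or $-v$. Hence $c\ne0$ and $\sin^2(c,v)\le4r_*^2\le\eps$.
\end{proof}

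\subsection{Finding the Shift}

For the probes we use the potential
\[
J(w;G)=\sup_{u\in\K}\E\big[\one_G|u^\top w|^{-1/2}\big].
\]
Taking $u=v$ shows that $J(w;G)\ge\Prb(G)$. A false answer has two possible causes. Either the filter was unusually noisy, which is unlikely, or $w$ had little overlap with $v$, in which case the probe greatly increases that overlap. The next lemma treats both causes together.

\begin{lemma}\label{lem:probe}
Let $w'$ result from $w$ by a probe at a deterministic shift $\mu\le\Lambda$, where $(B,z)$ is independent of $(w,G)$. Let $F$ be the event that the answer is false. Then
\[
J(w';G)\le5J(w;G),\qquad J(w';G\cap F)\le\theta J(w;G).
\]
\end{lemma}

\begin{proof}
Put $x=Bw/\max\{1,\norm{Bw}\}$ and fix $u\in\K$. Since $\norm{x+zw}\le2$, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:probe}
\E_z|u^\top w'|^{-1/2}\le5\min\{|u^\top x|^{-1/2},\ |u^\top w|^{-1/2}\}.
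\end{equation}
This proves the first claim. For the second, write $B=\Gamma(D+Z)$ as in Lemma~\ref{lem:filter}. The event $F$ does not depend on $z$, and it is empty if $\mu<\lambda_1<\mu+\Delta$.

If $\lambda_1\le\mu$, then $\Gamma=1$, so a yes forces $\norm{Zw}>1$. Given $(w,\one_G)$, this has probability at most $s_1^2$. The second term in \eqref{eq:probe} yields $J(w';G\cap F)\le5s_1^2J(w;G)$.

Now suppose $\lambda_1\ge\mu+\Delta$. The event $\norm{Z^\top u}>\nu/2$ is independent of $(w,G)$ and has probability at most $8s_1^2$. By the second term in \eqref{eq:probe}, it contributes at most $40s_1^2J(w;G)$. On its complement, Lemmas~\ref{lem:filter}(c) and~\ref{lem:basic}(c) give a vector $\tilde u\in\K$, depending only on $Z$ and $u$, with $|u^\top Bw|\ge\Gamma|\tilde u^\top w|/2$. On $F$ we have $\norm{Bw}\le2$, so $|u^\top x|\ge\Gamma|\tilde u^\top w|/4$. Use the first term in \eqref{eq:probe}, drop the indicator of $F$, and condition on $Z$. This contribution is at most
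\[
10\,\Gamma^{-1/2}J(w;G)\le20e^{-K_1/8}J(w;G).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
Condition on any outcome of the coarse search. With probability at least $1-\delta/4$, fewer than $T/112$ of the $11T$ probes in the fine search are false.
\end{lemma}

\begin{proof}
Fix a string of $11T$ answers. It determines every shift that is probed, and hence which of its answers are false. Let $G_t$ be the event that the first $t$ answers agree with the string, and let $w_t$ be the vector after $t$ probes.

On $G_{t-1}$, probe $t$ uses a deterministic shift and a predetermined block of fresh samples. So Lemma~\ref{lem:probe} applies. It gives $J(w_t;G_t)\le5J(w_{t-1};G_{t-1})$, with $\theta$ in place of $5$ when answer $t$ of the string is false. If the string has at least $T/112$ false answers, then Lemma~\ref{lem:basic}(b) and \eqref{eq:theta} give
\[
\Prb(G_{11T})\le J(w_{11T};G_{11T})\le3d^{1/4}\,5^{11T}\theta^{T/112}\le3d^{1/4}\,4^{-11T}.
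\]
There are $2^{11T}$ strings, and $3d^{1/4}2^{-11T}\le3d^{1/4}/\rho_0\le\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
\emph{Samples.} By \eqref{eq:cost}, the coarse test with $h=\rho\Delta$ uses
\[
O\left(\frac{\log(4\rho)}{\sqrt\rho}\sqrt{\frac\Lambda\Delta}+\frac{\log^4(4\rho)}{\rho}\cdot\frac\V{\Delta^2}\right)
\]
samples. The values of $\rho$ exceed $1$ and form a geometric sequence, so these costs sum to $O(n_0)$. The fine search uses $O(n_0T)=O(n_0\log(d/\delta))$ samples.

\emph{Coarse search.} The interval $[L,L+3h]$ always lies in $[0,\Lambda]$. It contains $\lambda_1$ as long as no answer is false. By Lemma~\ref{lem:filter}(a), a false yes requires $\norm{Zw}>1$, which has probability at most $1/\rho$.

In the case of a false no, Lemma~\ref{lem:filter}(b) gives $\Gamma\ge\rho$ and $Dv=v$, so $|v^\top w|\le2/\rho+\norm{Zw}$. Then either $\norm{Zw}>\rho^{-1/4}$ or $|v^\top w|\le3\rho^{-1/4}$. By Markov's inequality and Lemma~\ref{lem:basic}(b), this has probability at most
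\[
\rho^{-1/2}+3\sqrt3\,d^{1/4}\rho^{-1/8}\le7d^{1/4}\rho^{-1/8}.
\]
Summing over the tests, the probability of any false answer is at most
\[
\frac{7d^{1/4}\rho_0^{-1/8}}{1-(2/3)^{1/8}}\le150\,d^{1/4}\rho_0^{-1/8}=\frac\delta4 .
\]
Outside this event, the fine search starts with $|\lambda_1-\mu|\le3\rho_0\Delta\le4H$.

\emph{Fine search.} Assume this start, and assume the conclusion of Lemma~\ref{lem:few}. Both hold with probability at least $1-\delta/2$. Call a round \emph{clean} if none of its answers is false. In a clean round, a yes at index $i$ implies $\lambda_1>\mu+iH$, and a no implies $\lambda_1<\mu+iH+\Delta$. Truncating the shifts at $\Lambda\ge\lambda_1$ affects neither implication.

The ratio $H/\Delta$ is always a power of $2$ that is at least $1$. Let $j$ be the least nonnegative integer with $|\lambda_1-\mu|\le4H2^j$, and put
\[
\Pi=\log_2(H/\Delta)+2j\ge0 .
\]
Initially $\Pi=\ell$. Primes denote values after a round. There are three cases.
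\begin{itemize}
\item In a clean expansion, $|\lambda_1-\mu|>5H-\Delta\ge4H$. So $j\ge1$ and $j'=j-1$, and $\Pi$ falls by $1$.
\item In a clean move, $0<\lambda_1-\mu'<H+\Delta\le4H'$, so $j'=0$. If $H>\Delta$, then $\Pi$ falls by at least $1$. If $H=\Delta$, then $\Pi$ does not rise and $|\mu'-(\lambda_1-\Delta)|<\Delta$. We call a round of this last kind \emph{accurate}.
\item In any other round, $\Pi$ rises by at most $6$. Indeed, an expansion raises it by at most $1$. A move does not increase $H$ and has $|\lambda_1-\mu'|\le4H2^j+5H\le4H'2^{j+3}$.
\end{itemize}
Let $f<T/112$ be the number of rounds that are not clean. Since $\Pi$ stays nonnegative, at most $\ell+6f$ clean rounds fail to be accurate. So the total number of rounds that are not accurate is at most
\[
\ell+7f<T/16+T/16=T/8 .
\]
Lemma~\ref{lem:vote} with target $\lambda_1-\Delta$ gives $|c-(\lambda_1-\Delta)|<2\Delta$. Hence $\Delta<\lambda_1-(c-2\Delta)<5\Delta$.
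\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}

Given an eigengap and a variance bound, one pass and $O(d)$ space suffice to estimate the top eigenvector with the minimax number of samples. The only overhead is an additive term of Lanczos type. Several questions remain.

\begin{itemize}
\item \textbf{No eigengap.} Lemma~\ref{lem:basic}(c) relies on the gap. Can the gap-free and Rayleigh quotient guarantees of~\cite{GKTY} be obtained with the same sharp dependence on $d$ and $\delta$?
\item \textbf{Several components.} For $k$ components, the overlap $|u^\top w|$ becomes the least singular value of a $k\times k$ matrix. An optimal extension would need a version of Lemma~\ref{lem:basic}(a) that loses little in $k$.
\item \textbf{Adaptivity and constants.} Our algorithm needs bounds on the gap, the scale and the variance. It would be useful to combine its burn-in with the adaptivity of iterate averaging~\cite{PRS}, and to do so with practical constants.
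\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AEM} P.~Agui\'e, M.~Even and L.~Massouli\'e. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
\bibitem{AM} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157, 1993.
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
\bibitem{BM} R.~S. Boyer and J.~S. Moore. MJRTY---a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 1991.
\bibitem{BGHS} G.~Buzaglo, D.~Garber, E.~Hazan and O.~Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
\bibitem{DHMRX} C.~De Sa, B.~He, I.~Mitliagkas, C.~R\'e and P.~Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.
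\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{GHJ} D.~Garber, E.~Hazan, C.~Jin, S.~M. Kakade, C.~Musco, P.~Netrapalli and A.~Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.
\bibitem{GKTY} A.~Gu, S.~Kumar, K.~Tian and C.~Yang. Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
\bibitem{HNW} D.~Huang, J.~Niles-Weed and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. COLT, 2021.
\bibitem{JJKNS} P.~Jain, C.~Jin, S.~M. Kakade, P.~Netrapalli and A.~Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. arXiv:1602.06929, 2016.
\bibitem{Liang} X.~Liang. On the optimality of the Oja's algorithm for online PCA. arXiv:2104.00512, 2021.
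\bibitem{Nar} S.~Narayanan. Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.
\bibitem{Oja} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.
\bibitem{PRS} T.~Pham, A.~Rinaldo and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221, 2018.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
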